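\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Qprob}{\mathbb{Q}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\Es}{\mathsf{E}}
\newcommand{\negl}{\mathsf{n}}
\newcommand{\ugc}{\textsf{UGC}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\lin}{\mathrm{line}}
\newcommand{\flip}{\mathrm{flip}}
\newcommand{\trc}{\mathrm{trace}}
\newcommand{\rem}{\mathrm{rem}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\begin{center}
{\Large\bfseries The square root of unmasking growth complexity:\\[3pt]
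Sampling discrete data with Gaussian denoisers}

\vspace*{0.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Masking diffusion samples a distribution on sequences with a number of
denoiser calls that is linear in its unmasking growth complexity (\ugc).
We show that Gaussian diffusion on one-hot tokens is governed by the same
quantity, but with a smaller exponent. Within a factor of two, the \ugc{}
is the mean of the pointwise mutual information across a random cut of the
sequence. If this information is at most $B$ outside an event of
inverse-polynomial probability, our sampler reaches total variation error
$\varepsilon$ with $\sqrt{B}\,\mathrm{polylog}(dq/\varepsilon)$ expected
calls, where $d$ is the length and $q$ the vocabulary size. By known lower
bounds, the square root is optimal, and masked denoisers require nearly $B$
calls. With no tail condition, $\widetilde O((B/\varepsilon)^{2/3})$ calls
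suffice for every distribution whose \ugc{} is at most $B$. Both results
allow inverse-polynomial $L^2$ error in the denoiser. The sampler follows
the flow of a product distribution, which needs no calls, and repairs the
resulting error by a small number of random transport moves.
\end{abstract}

\section{Introduction}

A diffusion language model generates a sequence of $d$ tokens by repeatedly
calling a \emph{denoiser}, which takes a corrupted sequence and returns the
posterior marginal of every token. The number of calls is the main cost of
generation. For masking diffusion, this number can be bounded by measures of
dependence among the tokens, which may be far smaller than
$d$~\cite{LC25,CCL25,LZ25,DHW26a}. Wainwright~\cite{Wai26a} unified and
sharpened these bounds through the \emph{unmasking growth complexity}
(\ugc). Its aggregate mass $\Hs$ is at most the smaller of the total
correlation ($\mathsf{TC}$) and the dual total correlation ($\mathsf{DTC}$),
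and $N$ Euler steps incur a KL discretization error of
$\widetilde O(\Hs/N)$.

\subsection{Overview}

The schedules in~\cite{Wai26a} are optimal among Euler discretizations of
the masking process. That paper points to more sophisticated samplers, and to
a parallel with Gaussian diffusion~\cite{Wai26b}, as directions beyond its
scope. We take up two resulting questions.
\begin{quote}
\textbf{Q1:} Is the \ugc{} specific to masking, or does it also control
sampling under Gaussian noise?

\textbf{Q2:} Must the number of denoiser calls grow linearly with the amount
of dependence in the data?
\end{quote}
We answer them together: a Gaussian denoiser samples every discrete
distribution with a number of calls \emph{sublinear} in its \ugc. The
sharpest bound involves the \emph{peak} \ugc{} $\Hs_\eta$, a high quantile of
a random variable whose mean is comparable to $\Hs$. The table lists the calls
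that suffice for total variation error $\varepsilon$, omitting logarithms and
additive constants.
\begin{center}
\begin{tabular}{lll}
Denoiser & Calls & Reference\\ \hline
Masked & $\Hs/\varepsilon^2$ & \cite{DHW26a,Wai26a}\\
Gaussian & $\mathsf{DTC}/\varepsilon^2$ & \cite{CW26}\\
Gaussian & $\sqrt{\log|\text{support}|}$ & \cite{CCC26}\\
Gaussian & $\sqrt{\Hs_\eta}$ & Theorem~\ref{ThmPeak}\\
Gaussian & $(\Hs/\varepsilon)^{2/3}$ & Theorem~\ref{ThmMean}
\end{tabular}
\end{center}
Theorem~\ref{ThmMean} improves the exponents in the first two rows.
Theorem~\ref{ThmPeak} contains the third row, and goes below it when the
support is large but the dependence is limited. For instance, a mixture of $k$
product distributions is sampled with $\widetilde O(\sqrt{\log k})$ calls,
where the earlier bounds give $\widetilde O(\min\{\log k,\sqrt d\})$.

\subsection{Related work}

Bounds linear in $\mathsf{DTC}$ are known for uniform and remasking
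diffusion~\cite{DHW26b}, and for uniform and Gaussian diffusion~\cite{CW26}.
Leave-one-out posteriors are central in~\cite{DHW26b}, and we use them as
well. Xun and Price~\cite{XP26} proved that $\widetilde\Omega(\sqrt d)$ calls
to an approximate Gaussian denoiser can be necessary. Chen and
Wang~\cite{CW26} matched this bound for random codes, and showed that masked
denoisers need $\widetilde\Omega(d)$ calls on those instances.

Closest to our work are the recent $\widetilde O(\sqrt d)$ samplers for
general distributions of Chen et al.~\cite{CCC26} and Wang and
Zhang~\cite{WZ26}. The former also adapts to the metric entropy of the support.
Both combine high-order prediction, adaptive steps and a parametrix
correction, and both attain the optimal trade-off with denoiser error, which we
do not attempt. Their bounds charge for all posterior uncertainty, including
that of independent tokens. We share with them, and with the parallel sampler
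of Anari et al.~\cite{ABC25}, the step of obtaining a square root by applying
Cauchy--Schwarz to a stochastic localization identity~\cite{Eld13}.
High-accuracy sampling from $L^2$-accurate scores alone was achieved earlier
in~\cite{CCDR26}.

Our sampler is built differently. Its rule for combining moves is a
measure-theoretic version of the involution principle of Garsia and
Milne~\cite{GM81}. Its line moves use the Poisson thinning of the bouncy
particle sampler~\cite{BVD18}, and its trace move uses the estimator of
Hutchinson~\cite{Hut89}.

\section{Overview: Gaussian denoisers and information across a cut}

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_r$ is the $L^r$ norm
of a random variable, and $a_\pm=\max\{\pm a,0\}$. The letters $C,c$ denote
positive universal constants that may change between occurrences.

\subsection{Gaussian reveal process}

Identify the $q\ge2$ symbols with the standard basis of $\real^q$, so that the
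target $Z=(Z_1,\dots,Z_d)\sim\Prob_Z$ lies in $\real^{dq}$. For an independent
Brownian motion $W$, let
\[
Y_s=sZ+W_s,\qquad
\mu(y)=\E[Z\mid Y_s=y]=\nabla\log\E e^{\ip{y}{Z}} .
\]
The denoiser $\mu$ lists the $d$ posterior marginals. It does not depend on
$s$, because $|Z|^2=d$. Given a tolerance $\varepsilon\in(0,1/2]$, set
\[
\eta=\big(\varepsilon/(dq)\big)^{C_0},\qquad \ell=\log(1/\eta),
\]
where $C_0$ is a sufficiently large universal constant. A \emph{call} at
$(s,y)$ returns $d$ probability vectors $\wh\mu_s(y)$. We assume only that
$\wh\mu$ is measurable and that
\begin{equation}\label{EqnAccuracy}
\E|\wh\mu_s(Y_s)-\mu(Y_s)|^2\le\eta^2\qquad\text{for all }s>0 .
\end{equation}
We count calls only. Other computations, which include solving an explicit
ODE for each token, are taken to be exact.

\subsection{Aggregate and peak growth complexity}

Let $I(t)=\E[\Ent(Z_{R_t})]$, where $R_t$ contains each position independently
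with probability $t$. This function is a concave polynomial, and the aggregate
\ugc{} of~\cite{Wai26a} is
\[
\Hs=-\int_0^1t(1-t)I''(t)\,dt .
\]
Let $A$ be a uniformly random subset of $[d]$, independent of $Z$. Define the
\emph{cut information} and the \emph{peak} \ugc{} by
\[
\imath=\log\frac{\Prob(Z)}{\Prob(Z_A)\,\Prob(Z_{A^c})},
\qquad
\Hs_\eta=\min\{b\ge0:\ \Prob(\imath>b)\le\eta\}.
\]

\begin{proposition}\label{PropCut}
\begin{enumerate}
\item[(a)] For every distribution, $\Hs\le\E[\imath]\le2\Hs$.
\item[(b)] If $\Prob_Z$ is a mixture of $k$ distributions, each with density at
most $e^\kappa$ with respect to some product distribution, then
$\Hs_\eta\le\kappa+2\log k+4\log(4/\eta)$.
\item[(c)] If $\Prob_Z$ is uniform on an affine subspace of $\mathbb F_q^d$,
then $\Hs_\eta\le C(\Hs+\ell\log q)$.
\end{enumerate}
\end{proposition}

\noindent The proof is in Appendix~\ref{AppCut}. Mixtures of point masses give
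$\Hs_\eta\le2\log|\text{support}|+C\ell$ for every distribution. Parts (b) and
(c) apply to the repeated-bit, parity, mixture and XORSAT examples
of~\cite{Wai26a}. If half the positions repeat one random bit and the other half
independently satisfy one parity check, then $\Hs_\eta\le C\ell$, although
$\mathsf{TC}$, $\mathsf{DTC}$ and $\log|\text{support}|$ all have order $d$.

\subsection{Where the square root comes from}

An Euler step treats the tokens as independent and accepts the error. Over a
step of relative length $h$ this costs roughly $h^2\Hs$ in KL divergence, so
about $\Hs$ steps are needed to keep the sum small. However, the probability
mass misplaced by such a step is only about $h\sqrt{\Hs}$. These masses sum to
about $\sqrt{\Hs}$ whatever the step size. Our sampler moves misplaced mass to
where it belongs, and pays a polylogarithmic number of calls per unit of mass
moved. The tail of $\imath$ matters at just one point, namely in how often the
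sampler must check whether it is misplaced.

\section{Routing samplers and their guarantees}

\subsection{Blocks and the product flow}\label{SecBlocks}

Set $T_0=\eta$ and $T_{k+1}=T_k+\min\{T_k,c_0/\ell\}$ for a small universal
constant $c_0$, stopping at the first $T_k\ge4\ell$. This gives $O(\ell^2)$
blocks. The sampler starts from $\mathcal N(0,\eta I)$ and crosses the blocks in
order. It then outputs, at each position, the symbol with the largest entry.

Fix a block $[T,T+\Delta]$ and its initial state $Y_T$. Let $p_t$ be the density
of the increment $X_t=Y_{T+t}-Y_T$ given $Y_T$, and put $m(x)=\mu(Y_T+x)$. One
call gives $\nu=\wh\mu_T(Y_T)$. For a probability vector $c$ and
$x\in\real^q$, define the Bayes update
\[
\beta(c,x)_a=\frac{c_ae^{x_a}}{\sum_{a'}c_{a'}e^{x_{a'}}}.
\]
The product distribution with marginals $\nu$ has the explicit denoiser
$\bar m(x)=(\beta(\nu_i,x_i))_{i\le d}$. For a truncation level
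$K\in[1,\infty]$, define
\begin{equation}\label{EqnDefs}
u=m-\bar m,\quad
b_t=\tfrac12\Big(\bar m+\frac xt\Big),\quad
S_t=-\ip{u}{t\bar m+x},\quad
\chi=\frac1{1+|u|^2/K},\quad f=\chi u .
\end{equation}
A hat means that $m(x)$ is replaced by $\wh m=\wh\mu_{T+t}(Y_T+x)$.

\paragraph{Crossing a block:}
Fix a probing intensity $N\ge1$ and put $t_*=\eta\Delta$.
\begin{enumerate}
\item Draw $x\sim\mathcal N(0,t_*I)$, and follow the ODE $\dot x=b_t(x)$ for
$t\in[t_*,\Delta]$.
\item At the times of a Poisson process with intensity $N/(2t)$, make one call.
With probability $\min\{1,(\wh S_t(x))_+/N\}$, replace $x$ by the output of the
routing step below.
\item At time $\Delta$, return $Y_T+x$.
\end{enumerate}

\subsection{The routing step}\label{SecRouting}

The time $t$ stays fixed during this step. Let $J=\lceil\log_2(1/\eta)\rceil$
and $\delta_j=2^{-j}t$. The state is $(x,\xi)$, where $\xi=(\xi_1,\dots,\xi_J)$
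initially consists of fresh standard Gaussian vectors in $\real^{dq}$. For
$0\le j\le J$, set
\[
G_j=\frac xt+\sum_{k=1}^j\frac{\xi_k}{\sqrt{\delta_{k-1}}},
\qquad x_j=x-\delta_jG_j .
\]
Thus $x_j$ is the value at time $t-\delta_j$ of a Brownian bridge from $0$ to
$x$. Let $\wh f_j$ be the value of $\wh f$ at the point $x_j$ and time
$t-\delta_j$, so that $\wh f_0=0$, and put $v_j=\wh f_j-\wh f_{j-1}$. Functions
written without an argument or index are evaluated at $x$. Using $J+1$ calls,
compute for $1\le j\le J$
\begin{gather*}
\wh a^{\lin}_j=\ip{v_j}{\wh m-G_j},\qquad
\wh a^{\flip}_j=\ip{\wh f-\wh f_{j-1}}{\xi_j}/\sqrt{\delta_{j-1}},\\
\wh a^{\trc}=\wh\chi\,\big(|\bar m|^2-|\wh m|^2\big)
 +\ip{\wh f-\wh f_J}{\wh m-G_J}.
\end{gather*}
Let $\wh a$ be the sum of these $2J+1$ numbers. Choose an option with
probability proportional to its weight. The option \emph{return $x$} has weight
$\wh a_-$, and each move below has as its weight the positive part of the
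corresponding number. After a move, recompute the weights and choose again.
\begin{itemize}
\item \emph{Flip $j$.} Replace $\xi_j$ by $-\xi_j$.
\item \emph{Line $j$.} Hold $x_1,\dots,x_j$ fixed and move $x$ with velocity
$v_j$, so that $G_j=(x-x_j)/\delta_j$ moves with it. At Poisson times of rate
$R_j=|v_j|\sqrt{2\ell/\delta_j}$, make one call, and stop with probability
$\min\{1,(\wh a_j^{\lin})_-/R_j\}$. Then recompute $\xi_1,\dots,\xi_j$ from
$(x,x_1,\dots,x_j)$ and redraw $\xi_{j+1},\dots,\xi_J$.
\item \emph{Trace.} Hold $x$ fixed. Let $R$ be $C\ell$ times the largest value
of $|\wh a^{\trc}|$ over $\lceil27\ell\rceil$ fresh copies of $\xi$. Draw further
copies, accept each with probability $\min\{1,(\wh a^{\trc})_-/R\}$, and replace
$\xi$ by the first one accepted.
\end{itemize}
Ratios of the form $0/0$ may be resolved arbitrarily.

\subsection{Guarantees}

Both theorems assume condition~\eqref{EqnAccuracy} and take a number $B\ge1$ as
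input. In each, $Q$ denotes the bound on the expected number of calls, and the
sampler is halted with an arbitrary output if it would exceed $Q/\varepsilon$
calls.

\begin{theorem}[Square-root complexity]\label{ThmPeak}
Suppose that $\Hs_\eta\le B$. With $K=\infty$ and $N=C\ell^2\sqrt B$, the output
$\wh Z$ satisfies $\TV(\Prob_Z,\Prob_{\wh Z})\le\varepsilon$, and the expected
number of calls is at most
\[
Q=C\ell^5\sqrt B .
\]
\end{theorem}

\begin{theorem}[Sublinear complexity with no tail condition]\label{ThmMean}
Suppose that $\Hs\le B$. With $N=(C\ell^5B/\varepsilon)^{2/3}$, and
$K=N^{3/2}/\Delta$ in a block of length $\Delta$, the output satisfies
$\TV(\Prob_Z,\Prob_{\wh Z})\le\varepsilon$, and the expected number of calls is
at most
\[
Q=C\ell^7(B/\varepsilon)^{2/3}.
\]
\end{theorem}

\noindent Both are proved in Section~\ref{SecProofs}. The length and the
vocabulary size enter the two bounds only through
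$\ell=C_0\log(dq/\varepsilon)$.

\paragraph{Optimality and separation from masking:}
Consider the uniform distribution on $e^{\kappa n}$ random points of
$\{\pm1\}^n$, where $\kappa\in(0,\log2)$ is unknown. There are denoisers with
inverse-polynomial error for which any sampler with small constant error needs
$\widetilde\Omega(\sqrt n)$ calls under Gaussian noise~\cite{XP26,CW26}, and
$\Omega(n/\log n)$ calls under masking~\cite[Theorem~8.1]{CW26}. For $q=2$, a
one-hot observation amounts to a $\pm1$ observation together with independent
noise. These distributions have $\imath\le\log(1/\Prob(Z_A))\le n$, and
appending constant tokens preserves this bound. Hence, when $d\ge B$ is at most
polynomial in $B$, the class $\{\Hs_\eta\le B\}$ has Gaussian query complexity
$\widetilde\Theta(\sqrt B)$ and masked query complexity $\widetilde\Omega(B)$.

\section{Proofs}\label{SecProofs}

We write $\negl$ for any quantity bounded by $C(dq\ell)^C\eta^c$, with constants
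that do not depend on $C_0$, and call such quantities \emph{negligible}.
Choosing $C_0$ last makes their total as small a multiple of $\varepsilon$ as we
wish. Within a block, expectations are over the true process, including $Y_T$,
and functions of $x$ are evaluated at $X_t$.

We analyze the sampler without its cap on calls, and allow the analysis to
declare a run \emph{lost} at any moment. A declaration may use the exact
denoiser and extra randomness, and has no effect on the run. We will show that
the law of the surviving runs is dominated by the true law.

\subsection{Proof of Theorems~\ref{ThmPeak} and~\ref{ThmMean}}

The proof rests on three lemmas about a single block. Put
$\Es=C\min\{\Hs,\Hs_\eta+\ell\}+\negl$.

\begin{lemma}[Cut information controls the Gaussian path]\label{LemEnergy}
For $t\in[0,\Delta]$,
\[
\E|u|^2\le\frac{\Es}{\Delta},\qquad
\E S_t^2\le\frac{\ell^2\Es\,t}{\Delta},\qquad
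\E\Big(|S_t|-C\ell^{3/2}\sqrt{\Hs_\eta+\ell}\Big)_+\le\negl .
\]
\end{lemma}

\begin{lemma}[One block]\label{LemBlock}
Losses can be declared so that, given $Y_T$, the surviving final increment has
density at most $p_\Delta$. If $Y_T$ has its true law, the expected number of
calls before a loss is at most $C\ell N+C\ell^2\sqrt{\Es}+\negl$, and the
probability of a loss is at most $\Gamma+\negl$, where
\[
\Gamma=\E[1-\chi(X_{t_*})]+\int_{t_*}^\Delta\Big\{
\frac{\E[\chi\,(S_t-N)_+]}{2t}+\E|\ip{\nabla\chi}{b_t}|
+C\ell^2\,\E|\ip{\nabla\chi}{u}|\Big\}\,dt .
\]
\end{lemma}

\begin{lemma}[Truncation]\label{LemTrunc}
If $K=N^{3/2}/\Delta$, then $\Gamma\le C\ell^3\Es/N^{3/2}$.
\end{lemma}

The initial law is within $\sqrt{d\eta}$ of that of $Y_\eta$ in total
variation, and we declare the excess lost. By Lemma~\ref{LemBlock} and
induction, the surviving state at each $T_k$ has law dominated by that of
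$Y_{T_k}$. We may therefore add the losses and costs of Lemma~\ref{LemBlock}
over the $O(\ell^2)$ blocks. Rounding $Y_T$ with $T\ge4\ell$ recovers $Z$ except
with probability $dqe^{-T/4}\le dq\eta$.

In Theorem~\ref{ThmPeak} we have $\chi=1$ and $\int_{t_*}^\Delta dt/t=\ell$, so
the last bound of Lemma~\ref{LemEnergy} gives $\Gamma\le\negl$. In
Theorem~\ref{ThmMean}, Lemma~\ref{LemTrunc} bounds the total loss by
$C\ell^5B/N^{3/2}+\negl$. In both cases, losses and rounding errors together
have probability at most $\varepsilon/2$, and the expected number of calls
before a loss is at most $C\ell^3N+C\ell^4\sqrt{\Es}+\negl\le Q/2$.

By Markov's inequality, the cap interrupts a surviving run with probability at
most $\varepsilon/2$. The total variation error is thus at most $\varepsilon$.
With the cap, the expected number of calls is at most
$Q/2+(\varepsilon/2)(Q/\varepsilon)=Q$. \qed

\subsection{Identities within a block}

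Let $\Lambda(x)=\log\E[e^{\ip xZ}\mid Y_T]$. Since $|Z|^2=d$,
\[
p_t(x)=(2\pi t)^{-dq/2}e^{\Lambda(x)-|x|^2/(2t)-td/2},\qquad
\nabla\Lambda=m,\qquad \dv m=d-|m|^2 .
\]
The same formulas hold for the product distribution, with $\bar p_t$,
$\bar\Lambda$ and $\bar m$. Hence
$\dv u=|\bar m|^2-|m|^2=-\ip{u}{m+\bar m}$, and
\begin{equation}\label{EqnDiv}
\frac{S_t}{t}=\dv u+\ip{u}{m-x/t}=\frac{\dv(p_tu)}{p_t}.
\end{equation}
The Fokker--Planck equation for $\bar p_t$ reads
$\partial_t\bar p_t+\dv(\bar p_tb_t)=0$, so the ODE transports $\bar p_t$. Along
its solutions, the ratio $L=p_t/\bar p_t=e^{\Lambda-\bar\Lambda}$ obeys
\begin{equation}\label{EqnRatio}
\frac{d}{dt}\log L=\ip{u}{b_t}=-\frac{S_t}{2t}.
\end{equation}
Finally, $dX_t=m\,dt+d\widetilde W_t$ for a Brownian motion $\widetilde W$ in the
filtration $\F_s=\sigma(Y_r:r\le s)$. The matrix $\bar\Sigma=\nabla\bar m$ is
block diagonal and satisfies $0\preceq\bar\Sigma\preceq I$. Using
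$\nabla\dv\bar m=-2\bar\Sigma\bar m$ and its analogue for $m$, It\^o's formula
gives
\begin{equation}\label{EqnIto}
d\bar m=\bar\Sigma\,(d\widetilde W_t+u\,dt),\qquad
du=\nabla u\,d\widetilde W_t-\bar\Sigma u\,dt .
\end{equation}

\subsection{Proof of Lemma~\ref{LemEnergy}}

We use the fact that a weak observation of one token barely distorts distances
between priors. It is proved in Appendix~\ref{AppTilt}.

\begin{lemma}\label{LemTilt}
Let $c,c'$ be probability vectors, $z$ a basis vector, and $0\le h\le3c_0/\ell$.
Let $(\gamma_a,g_a)_{a\le q}$ be i.i.d.\ pairs with standard Gaussian marginals.
Put $x=hz+\sqrt h\gamma$ and $V=\beta(c,x)-\beta(c',x)$. With probability at
least $1-Cq\eta$,
\[
\tfrac13|c-c'|\le|V|\le2|c-c'|
\qquad\text{and}\qquad |\ip Vg|\le C\ell\,|c-c'| .
\]
\end{lemma}

\noindent In each application, $c$ and $c'$ are independent of the Brownian
increment of the token being observed, so that we can condition on them and on
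$Z$.

Call a random variable $U\ge0$ \emph{controlled} if
\[
\|U\|_2\le C\sqrt{\Hs}+\negl\qquad\text{and}\qquad
\big\|\big(U-C\sqrt{\Hs_\eta+\ell}\big)_+\big\|_2\le\negl .
\]
This property implies $\E U^2\le\Es$. By convexity, it is preserved by
conditional expectations, by sums of boundedly many terms, and by errors with
negligible $L^2$ norm.

\paragraph{Step 1: influence across a cut.}
Define
\[
m_A(s,r)=\E[Z_A\mid Y_{s,A},Y_{r,A^c}],\qquad
e_A(s,r)=|m_A(s,r)-m_A(s,0)|^2 .
\]
Let $\mathcal I$ be the integral, over $s$ in an interval of length $\Delta$, of
either $e_A(s,r)$ with $r$ fixed or $e_A(s,s)$. Averaging also over $A$, we claim
that
\begin{equation}\label{EqnCross}
\E\,\mathcal I\le4\Hs,\qquad \E(\mathcal I-4\Hs_\eta-12\ell)_+\le\negl .
\end{equation}
Given $A$, let $\Qprob$ be the law under which $Z_A$ and $Z_{A^c}$ are independent
with their true marginals, so that $d\Prob/d\Qprob=e^{\imath}$. In the first
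case use the filtration generated by $Y_{r,A^c}$ and the path of $Y_A$, and in
the second case use $\F_s$. The two laws agree at time zero, and the drifts of
$Y_A$ under them differ by a vector whose squared norm is the integrand. Let
$\mathcal L$ be their likelihood ratio at the end of the interval. By Girsanov's
theorem, $\log\mathcal L=M+\frac12\langle M\rangle$, where $M$ is the terminal
value of a centered continuous $\Prob$-martingale and
$\langle M\rangle\ge\mathcal I$.

Data processing and Proposition~\ref{PropCut}(a) give
$\frac12\E\langle M\rangle\le\E\imath\le2\Hs$. For the tail,
\[
\Prob(\log\mathcal L>\Hs_\eta+\ell)\le
\Prob(\imath>\Hs_\eta)+e^{\Hs_\eta}\Qprob(\log\mathcal L>\Hs_\eta+\ell)
\le2\eta .
\]
Since $\E e^{-M/2-\langle M\rangle/8}\le1$, we also have
$M\ge-\langle M\rangle/4-2\ell$ except with probability $\eta$. Thus
$\mathcal I\le4\Hs_\eta+12\ell$ except with probability $3\eta$. As
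$\mathcal I\le2d$ always, the claim follows.

\paragraph{Step 2: influence of all other tokens.}
Let $c_i(s)=\E[Z_i\mid Y_{T,i},Y_{s,-i}]$. Take $s\in[T-\Delta,T]$ and
$s'\in[T+2\Delta,T+3\Delta]$, noting that $\Delta\le T$. Let $\Theta^2$ be the
average of $|c(s')-c(s)|^2$ over these pairs. We show that $\sqrt\Delta\,\Theta$
is controlled.

For $D\subseteq[d]\setminus\{i\}$, let $c_i^D$ be the posterior of $Z_i$ when
token $i$ is observed to time $T$, the tokens in $D$ to time $s'$, and the rest
to time $s$. Given $i\in A$, each of $A\setminus\{i\}$ and $A^c$ is a uniform
subset of $[d]\setminus\{i\}$. Passing through $c_i^D$ for a uniform $D$
therefore gives, for every path,
\[
|c_i(s')-c_i(s)|^2\le4\,\E_A\Big[\mathbf 1_{i\in A}\Big(
|c_i(s')-c_i^{A\setminus\{i\}}|^2+|c_i^{A^c}-c_i(s)|^2\Big)\Big].
\]
Observing token $i$ from time $T$ to $s'$ turns the first difference into the
$i$th block of $m_A(s',s')-m_A(s',s)$. Observing it from time $s$ to $T$ turns the
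$i$th block of $m_A(s,s')-m_A(s,s)$ into the second difference. Apply the lower
bound of Lemma~\ref{LemTilt} to the first and its upper bound to the second. Up
to an error with negligible mean,
\[
|c(s')-c(s)|^2\le C\,\E_A\big[e_A(s',s')+e_A(s',s)+e_A(s,s')+e_A(s,s)\big].
\]
Now average over $(s,s')$, and use~\eqref{EqnCross}, Jensen's inequality and
$(\sqrt a-\sqrt b)_+^2\le(a-b)_+$.

\paragraph{Step 3: the bound on $u$.}
We have $c(T)=\mu(Y_T)=\E[c(s')\mid\F_T]$, while $c(s)$ is $\F_T$-measurable.
Therefore $|c(T)-c(s)|\le\E[\,|c(s')-c(s)|\mid\F_T]$, and the average of
$|c(s')-\nu|$ over $s'$ is at most
\[
\Theta+\E[\Theta\mid\F_T]+|\mu(Y_T)-\nu| .
\]
For $t\le t'\le3\Delta$, put
\begin{equation}\label{EqnV}
V_i(x_i)=\beta(c_i(T+t'),x_i)-\beta(\nu_i,x_i).
\end{equation}
At $x_i=X_{t,i}$, the first term is the posterior of $Z_i$ given $\F_{T+t}$ and
the other tokens up to time $T+t'$. Hence $u(X_t)=\E[V(X_t)\mid Y_T,X_t]$. By
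Lemma~\ref{LemTilt}, $|V(X_t)|\le2|c(T+t')-\nu|$ up to a negligible $L^2$ error.
Averaging over $t'\in[2\Delta,3\Delta]$ shows that $\sqrt\Delta\,|u(X_t)|$ is
controlled for every $t\le2\Delta$. This proves the first claim.

When $t=t'=2\Delta$, we have $V(X_t)=u(X_t)$. The lower bound in
Lemma~\ref{LemTilt} then shows that $\sqrt\Delta\,|w|$ is controlled, where
$w=c(T+2\Delta)-\nu$.

\paragraph{Step 4: the bounds on $S_t$.}
Since $S_0(X_0)=0$, let $0<t\le\Delta$, and take $t'=2\Delta$ in~\eqref{EqnV}.
Write $X_t=\frac{t}{2\Delta}X_{2\Delta}+\sigma g$, where $\sigma^2\in[t/2,t]$ and
$g$ is standard Gaussian and independent of
$\mathcal G=\sigma(Y_T,X_{2\Delta})$. With $\varphi$ the density of $\sigma g$,
Step~3 says that
\[
p_t(x)u(x)=\E\big[\varphi\big(x-\tfrac t{2\Delta}X_{2\Delta}\big)V(x)
\,\big|\,Y_T\big].
\]
Taking the divergence and using~\eqref{EqnDiv} yields
\[
S_t=\sqrt t\;\E\Big[\sum_{i=1}^dD_i\,\Big|\,Y_T,X_t\Big],\qquad
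D_i=\sqrt t\,\Big(\dv V_i-\frac{\ip{V_i}{g_i}}{\sigma}\Big).
\]
Given $\mathcal G$, the variable $D_i$ depends only on $g_i$. The $D_i$ are thus
conditionally independent, and they are conditionally centered by Gaussian
integration by parts.

Since $\dv\beta=1-|\beta|^2$, we have $|\dv V_i|\le2|V_i|$. So
$|D_i|\le C(1+|g_i|)$ always, and Lemma~\ref{LemTilt} gives
$|D_i|\le C\ell|w_i|$ except with probability $Cq\eta$. Truncate each $D_i$ at
this $\mathcal G$-measurable level and recenter it given $\mathcal G$. By
H\"older's inequality, this changes the sum negligibly in $L^2$. By Hoeffding's
lemma, the new sum $\Xi$ is sub-Gaussian given $\mathcal G$, with parameter
$C\ell|w|$. As $\sqrt\Delta\,|w|$ is controlled and $|w|^2\le2d$, we obtain
\[
\E\,\Xi^2\le C\ell^2\,\E|w|^2,\qquad
\E\Big(\sqrt\Delta\,|\Xi|-C\ell^{3/2}\sqrt{\Hs_\eta+\ell}\Big)_+\le\negl .
\]
Jensen's inequality gives the two remaining claims. \qed

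\subsection{Proof of Lemma~\ref{LemBlock}}

\subsubsection{Routers}

Let $\lambda$ be a probability law and $a\in L^1(\lambda)$. Feed a randomized
procedure with an input distributed according to the finite measure
$a_+\lambda$. We call the procedure a \emph{router for $a$} if almost every run
stops or is lost, and the surviving outputs form a measure at most $a_-\lambda$.
Its \emph{loss} is the mass of lost runs. Its \emph{cost} is the integral of the
number of calls made before stopping or being lost. A smaller input measure gives
smaller output, loss and cost.

\begin{lemma}[Routers add]\label{LemSum}
Let $a=\sum_ka_k$ be a finite sum in which each $a_k$ has a router. Suppose that
estimates $\wh a_k$ of all terms can be computed with $n$ calls, and put
$\wh a=\sum_k\wh a_k$. Repeatedly stop with weight $\wh a_-$, or run router $k$
with weight $(\wh a_k)_+$. This is a router for $a$, with
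\[
\mathrm{cost}\le\sum_k\big(\mathrm{cost}_k+n\|a_k\|_1\big),\qquad
\mathrm{loss}\le\sum_k\big(\mathrm{loss}_k+2\|a_k-\wh a_k\|_1\big).
\]
\end{lemma}

\begin{proof}
The exact weights have total
\[
\omega=a_-+\sum_k(a_k)_+=a_++\sum_k(a_k)_-\le\sum_k|a_k| .
\]
Couple each choice maximally with the choice under the exact weights, and declare
a loss if they differ. This has probability at most
$2\sum_k|a_k-\wh a_k|/\omega$.

Let $\rho_r$ be the sum of the laws of the surviving states at the first $r$
choices. Then $\rho_1=a_+\lambda\le\omega\lambda$. If $\rho_r\le\omega\lambda$,
these choices send at most $(a_k)_+\lambda$ to router $k$, which returns at most
$(a_k)_-\lambda$. Hence
$\rho_{r+1}\le a_+\lambda+\sum_k(a_k)_-\lambda=\omega\lambda$. All visits
together are therefore dominated by the finite measure $\omega\lambda$. It follows
that almost every run stops or is lost, that the output is at most $a_-\lambda$,
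and that router $k$ receives at most $(a_k)_+\lambda$ in total. Adding up calls
and losses gives the bounds.
\end{proof}

\subsubsection{The routing step is a router}

Fix $t$ and $Y_T$, and let $\lambda$ be the law under which $x\sim p_t$ and $\xi$
is an independent standard Gaussian. By Brownian time inversion, we may identify
$x=X_t$ and $x_j=X_{t-\delta_j}$. We show that the routing step is a router for
$a=\chi S_t/t$. The bounds below are averaged over $Y_T$.

\paragraph{Decomposition:}
Put $a_j^{\lin}=\ip{v_j}{m-G_j}$ and $a_j^{\flip}=\wh a_j^{\flip}$. Since
$\wh f_0=0$ and $G_j-G_{j-1}=\xi_j/\sqrt{\delta_{j-1}}$, summation by parts gives
\begin{equation}\label{EqnAbel}
\ip{\wh f}{m-x/t}=\sum_{j=1}^J\big(a_j^{\lin}+a_j^{\flip}\big)
+\ip{\wh f-\wh f_J}{m-G_J}.
\end{equation}
The vector $\zeta=(G_J-G_0)/\sqrt{1/\delta_J-1/t}$ is standard Gaussian and
independent of $x$. Put $a^{\trc}=\tr\nabla f-\ip{\zeta}{\nabla f\,\zeta}$, and
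define $a^{\rem}$ by
\[
a=\sum_{j=1}^J\big(a_j^{\lin}+a_j^{\flip}\big)+a^{\trc}+a^{\rem}.
\]
We estimate $a^{\rem}$ by zero, and give it the router that loses every run. We
claim that
\begin{equation}\label{EqnRem}
\|a^{\rem}\|_1+\|\wh a^{\trc}-a^{\trc}\|_1
\le2\,\E|\ip{\nabla\chi}{u}|+\negl/\sqrt t .
\end{equation}
The maps $u\mapsto f$ and $u\mapsto\chi$ are $1$-Lipschitz,
$\|m-G_j\|_2\le C\sqrt{dq/\delta_j}$, and $\delta_J\ge\eta t/2$.
By~\eqref{EqnAccuracy}, removing the hats thus costs $\negl/\sqrt t$ in $L^1$.
In view of~\eqref{EqnDiv} and~\eqref{EqnAbel}, both $\wh a^{\trc}$ and
$a^{\trc}+a^{\rem}$ then become
\[
\chi\dv u+\ip{f(x)-f(x-\delta_JG_J)}{m-G_J}.
\]
The first term equals $\tr\nabla f-\ip{\nabla\chi}{u}$. For the second, the first
two derivatives of $f$ are bounded by a polynomial in $dq$, uniformly in $K\ge1$,
because derivatives of $m$ and $\bar m$ are cumulants of bounded vectors.
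Moreover $\sqrt{\delta_J}\,G_J=\sqrt{1-2^{-J}}\,\zeta+2^{-J/2}x/\sqrt t$. By
Taylor's theorem, the second term is $-\ip{\zeta}{\nabla f\,\zeta}$ up to a
negligible $L^1$ error. This proves~\eqref{EqnRem}.

Let $\kappa_j(t)=\|u(X_t)-u(X_{t-\delta_j})\|_2/\sqrt{\delta_j}$. Removing hats in
the same way gives
\begin{equation}\label{EqnMass}
\frac{\E|v_j|}{\sqrt{\delta_j}}
+\frac{\E|\wh f-\wh f_{j-1}|}{\sqrt{\delta_{j-1}}}
\le C(\kappa_j+\kappa_{j-1})+\negl/\sqrt t .
\end{equation}

\paragraph{Flip moves:}
The vector $\wh f-\wh f_{j-1}$ does not depend on $\xi_j$. Flipping $\xi_j$
preserves $\lambda$ and reverses the sign of $a_j^{\flip}$, so it is a router with
no loss or cost. Also $\|a_j^{\flip}\|_1$ is at most the second term
of~\eqref{EqnMass}.

\paragraph{Line moves:}
Given $x_1,\dots,x_j$, the vector $v_j$ is fixed, and $x$ has density
$\pi\propto e^{\Lambda(x)-|x-x_j|^2/(2\delta_j)}$. Writing $\alpha=a_j^{\lin}$, we
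have $\ip{v_j}{\nabla\pi}=\alpha_+\pi-\alpha_-\pi$. Integrating this linear
equation along a line gives
\[
\int_0^\infty(\alpha_+\pi)(x-rv_j)\,
e^{-\int_0^r\alpha_-(x-r'v_j)\,dr'}\,dr\le\pi(x).
\]
The left side is the occupation density of a particle that starts from
$\alpha_+\pi$, moves with velocity $v_j$, and stops at rate $\alpha_-$.

The actual stopping rate is $\wh r=\min\{(\wh a_j^{\lin})_-,R_j\}$. Declare losses
at rate $|\alpha_--\wh r|$, by marking excess stops when $\wh r>\alpha_-$ and by
an extra clock otherwise. Particles are then removed at rate at least $\alpha_-$,
and stop without loss at rate at most $\alpha_-$. The occupation density is still
at most $\pi$, and the output is at most $\alpha_-\pi$. Since $\alpha$ does not
depend on the redrawn variables, the move is a router. Its cost is at most
$\E R_j$, and its loss is at most
$\|\alpha-\wh a_j^{\lin}\|_1+\E(|\alpha|-R_j)_+$.

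The first of these terms is negligible by~\eqref{EqnAccuracy}. For the second,
$\alpha$ is the conditional expectation of $\ip{v_j}{Z-G_j}$ given
$(Y_T,x,x_1,\dots,x_j)$. Given $v_j$, this inner product is
$\mathcal N(0,|v_j|^2/\delta_j)$, because $\delta_j(G_j-Z)$ is the Brownian
increment after time $t-\delta_j$. Jensen's inequality gives
$\E(|\alpha|-R_j)_+\le\eta\,\E|v_j|/\sqrt{\delta_j}\le\negl/\sqrt t$, and also
$\|\alpha\|_1\le\E|v_j|/\sqrt{\delta_j}$.

\paragraph{Trace move:}
Write $\tau=a^{\trc}$ and $\wh\tau=\wh a^{\trc}$. Given $x$, the variable $\tau$
is a centered Gaussian quadratic form, with standard deviation
$\varsigma\le\sqrt2\,\|\nabla u\|_F$. Given also $R$, the input has mass
$\theta=\E_\xi\tau_+=\E_\xi\tau_-$. Let $\wh\theta=\E_\xi\min\{\wh\tau_-,R\}$.

Once $R$ is drawn, declare a mass $(\theta-\wh\theta)_+$ lost. Each surviving run
makes $R/\wh\theta$ trials on average, so the trials cost at most $R$, and the
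output density is at most $\min\{\wh\tau_-,R\}$. Declare its excess over $\tau_-$
lost. The move is now a router, with
\[
\mathrm{cost}\le C\ell\|\tau\|_1+\E R\le C\ell^2(\|\tau\|_1+\|\wh\tau\|_1),
\qquad
\mathrm{loss}\le\E(\tau_--R)_++2\|\wh\tau-\tau\|_1 .
\]
Let $R^0$ be defined like $R$, with $\tau$ in place of $\wh\tau$. Then
$\E|R-R^0|\le C\ell^2\|\wh\tau-\tau\|_1$. Since
$\E_\xi\tau^4\le15\varsigma^4$, the Paley--Zygmund inequality gives
$|\tau|\ge\varsigma/2$ with probability at least $3/80$. Thus
$R^0\ge C\ell\varsigma/2$ except with probability $\eta$. As $\tau/\varsigma$ is
sub-exponential, $\E(\tau_--R^0)_+$ is negligible when the constant in $R$ is
large enough.

\paragraph{Totals:}
Note that $|\ip{\nabla\chi}{u}|=2\chi^2|\ip{u}{\nabla u\,u}|/K\le\|\nabla u\|_F$.
Lemma~\ref{LemSum} with $n=J+1$, together with~\eqref{EqnRem}
and~\eqref{EqnMass}, shows that the routing step is a router for $a$, with
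\begin{equation}\label{EqnRouter}
\mathrm{cost}_t\le C\ell\sum_{j=0}^J\kappa_j(t)+C\ell^2\,\E\|\nabla u\|_F
+\frac{\negl}{\sqrt t},\qquad
\mathrm{loss}_t\le C\ell^2\,\E|\ip{\nabla\chi}{u}|+\frac{\negl}{\sqrt t}.
\end{equation}
Let $\mathcal Q(t)=\int_0^t\E\|\nabla u(X_s)\|_F^2\,ds$. From~\eqref{EqnIto} and
Lemma~\ref{LemEnergy},
\begin{equation}\label{EqnQV}
\mathcal Q(\Delta)\le\frac{3\Es}{\Delta},\qquad
\kappa_j(t)^2\le\frac{2\{\mathcal Q(t)-\mathcal Q(t-\delta_j)\}}{\delta_j}
+\frac{2\delta_j\Es}{\Delta}.
\end{equation}
For $j\ge1$, Fubini's theorem gives
\[
\int_0^\Delta\frac{\mathcal Q(t)-\mathcal Q(t-2^{-j}t)}{2^{-j}t}\,dt
\le2^j\log\Big(\frac1{1-2^{-j}}\Big)\mathcal Q(\Delta)\le2\mathcal Q(\Delta),
\]
while $\kappa_0(t)\le2\sqrt{\Es/(\Delta t)}$. By Cauchy--Schwarz, each $\kappa_j$
and $\E\|\nabla u\|_F$ integrates to at most $C\sqrt{\Es}$. Hence
\begin{equation}\label{EqnCost}
\int_{t_*}^\Delta\mathrm{cost}_t\,dt\le C\ell^2\sqrt{\Es}+\negl .
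\end{equation}

\subsubsection{Crossing the block}

We show that the surviving state at time $t$ has density at most $\chi p_t$. At
time $t_*$ we arrange this by declaring a loss of probability at most
$\sqrt{dt_*}+\E[1-\chi(X_{t_*})]$.

The sampler enters the routing step at rate $\min\{(\wh S_t)_+,N\}/(2t)$. As for
the line moves, we declare losses at the absolute difference between this rate and
$(S_t)_+/(2t)$. We also declare them at the further rate
$\ip{\nabla\chi}{b_t}_-/\chi$. Surviving runs then enter the router at rate at
most $(S_t)_+/(2t)$, and runs leave their ODE trajectory, by routing or by loss,
at rate at least
\[
\varrho=\frac{(S_t)_+}{2t}+\frac{\ip{\nabla\chi}{b_t}_-}{\chi}.
\]
By~\eqref{EqnRatio}, along every trajectory,
\begin{equation}\label{EqnSuper}
\frac d{dt}(\chi L)\ge-\varrho\,\chi L+\frac{(S_t)_-}{2t}\,\chi L .
\end{equation}
Let $g^{(k)}_t$ be the density, relative to $\bar p_t$, of surviving runs that
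have been routed at most $k$ times, and set $g^{(-1)}=0$. Suppose that
$g^{(k)}\le\chi L$. These runs feed the router with at most
$\frac12a_+p_t\,dt$, so it returns at most $\frac12a_-p_t\,dt$. The ODE transports
$\bar p_t$. Therefore, along trajectories, $g^{(k+1)}$ starts below $\chi L$,
decays at rate at least $\varrho$, and has a source at most $(S_t)_-\chi L/(2t)$.
Comparison with~\eqref{EqnSuper} gives $g^{(k+1)}\le\chi L$. There are finitely
many probes almost surely, so letting $k\to\infty$ proves the domination.

We may now integrate all rates against $\chi p_t$. The losses declared along
trajectories total at most
\[
\int_{t_*}^\Delta\Big\{\frac{\E[\chi(S_t-N)_+]+\E|\wh S_t-S_t|}{2t}
+\E|\ip{\nabla\chi}{b_t}|\Big\}\,dt,
\]
and $\E|\wh S_t-S_t|\le\negl$ by~\eqref{EqnAccuracy}. The routers add half the
integrals of their loss and cost, which are bounded by~\eqref{EqnRouter}
and~\eqref{EqnCost}. The initial call and the probes use $1+N\ell/2$ calls on
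average. \qed

\subsection{Proof of Lemma~\ref{LemTrunc}}

The key fact is that $S_t(X_t)$ is nearly a martingale, which bounds its gradient.
Applying~\eqref{EqnIto} to $S_t=-\ip{u}{t\bar m+x}$, and using
$\dv u=-\ip{u}{m+\bar m}$, we find that its drift is
\[
\ip{\bar\Sigma u}{t\bar m+x-tu}-t\tr(\bar\Sigma\nabla u)
=-t\,\frac{\dv(p_t\bar\Sigma u)}{p_t},
\]
where the equality uses $\dv\bar\Sigma=-2\bar\Sigma\bar m$. Integration by parts
gives
\[
\frac d{dt}\E S_t^2=\E|\nabla S_t|^2+2t\,\E\ip{\nabla S_t}{\bar\Sigma u}
\ge\tfrac12\E|\nabla S_t|^2-2t^2\,\E|u|^2 .
\]
By Lemma~\ref{LemEnergy}, and then by summing over $O(\ell)$ dyadic intervals,
\begin{equation}\label{EqnGrad}
\int_0^t\E|\nabla S_s|^2\,ds\le\frac{C\ell^2\Es\,t}{\Delta},\qquad
\int_{t_*}^\Delta\E|\nabla S_t|^2\,\frac{dt}t\le\frac{C\ell^3\Es}{\Delta}.
\end{equation}

\paragraph{Terms due to truncation:}
First, $\E[1-\chi]\le\E|u|^2/K\le\Es/(K\Delta)$. Next, differentiating $S_t$ gives
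$2t\,\nabla u\,b_t=-\nabla S_t-(I+t\bar\Sigma)u$. Since $\nabla u$ is symmetric,
\[
|\ip{\nabla\chi}{b_t}|\le\frac{|u|\,(|\nabla S_t|+2|u|)}{Kt}.
\]
By Cauchy--Schwarz and~\eqref{EqnGrad}, its expectation integrates to at most
$C\ell^2\Es/(K\Delta)$. Finally, two integrations by parts in~\eqref{EqnDiv},
with $\nabla^2\log p_t=\nabla m-I/t$, give
\[
0\le\E(S_t/t)^2=\E\|\nabla u\|_F^2+\E|u|^2/t-\E\ip{u}{\nabla m\,u}.
\]
Since $\nabla m\succeq0$ and $\nabla u=\nabla m-\bar\Sigma$, it follows that
$\E|\ip{u}{\nabla u\,u}|\le\E\|\nabla u\|_F^2+2\E|u|^2/t$. With~\eqref{EqnQV},
\begin{equation}\label{EqnLeak}
\int_{t_*}^\Delta\E|\ip{\nabla\chi}{u}|\,dt\le\frac{C\ell\,\Es}{K\Delta}.
\end{equation}

\paragraph{Term due to probing:}
Let $\psi$ vanish below $N/2$, equal one above $N$, and be linear in between. Put
$F_t=\E[\chi S_t\psi(S_t)^2]$. Then $\E[\chi(S_t-N)_+]\le F_t$ and
$\E[\chi\psi(S_t)^2]\le2F_t/N$. Using~\eqref{EqnDiv}, Cauchy--Schwarz and
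$\chi|u|^2\le K$,
\[
F_t=-t\,\E\ip{u}{\nabla(\chi\psi(S_t)^2)}
\le\frac{4t}N\sqrt{\frac{2F_t}N}\sqrt{K\,\E|\nabla S_t|^2}
+t\,\E|\ip{\nabla\chi}{u}| .
\]
Hence $F_t\le32\,t^2KN^{-3}\,\E|\nabla S_t|^2+2t\,\E|\ip{\nabla\chi}{u}|$.
Integrate against $dt/(2t)$, and apply~\eqref{EqnGrad} and~\eqref{EqnLeak}.
Collecting all terms,
\[
\Gamma\le C\ell^3\,\Es\,\Big(\frac{K\Delta}{N^3}+\frac1{K\Delta}\Big),
\]
and the choice $K\Delta=N^{3/2}$ completes the proof. \qed

\section{Discussion}

The \ugc{} was defined through masking, but it measures information across a
random cut, and in this form it also controls Gaussian diffusion. Linear cost in
this quantity is not forced by the data. With a Gaussian denoiser, the cost is
sublinear for every distribution. Over the class $\{\Hs_\eta\le B\}$, the optimal
exponent is one half.

Three limitations remain. First, when only the mean $\Hs$ is bounded, we have not
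determined the exponent, which lies between $1/2$ and $2/3$. Routing already costs
only $\widetilde O(\sqrt{\Hs})$ calls in that case, so the gap comes entirely from
probing. Second, our guarantees are in total variation and need
inverse-polynomial denoiser accuracy, whereas the Euler bounds hold in KL
divergence and tolerate larger errors. Acceleration must cost some
robustness~\cite{CCC26,WZ26}, but we do not know the right trade-off in terms of
$\Hs$. Third, we have used one-hot tokens, and have not treated general learned
embeddings.

\appendix

\section{Proof of Proposition~\ref{PropCut}}\label{AppCut}

\paragraph{Part (a):} Since $I(0)=0$, integration by parts gives
\[
\E\imath=2I(1/2)-I(1)=-\int_0^1\min\{t,1-t\}\,I''(t)\,dt .
\]
The weight lies between $t(1-t)$ and $2t(1-t)$, and $I''\le0$.

\paragraph{Part (b):} Let $U$ be the mixture label, and $\nu_U$ the corresponding
product distribution. We have $\Prob(Z)\le e^\kappa\Prob(U)\nu_U(Z)/\Prob(U\mid Z)$
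and $\Prob(Z_A)\ge\Prob(U)\Prob(Z_A\mid U)$, and likewise for $A^c$. Therefore
\[
e^{\imath}\le e^\kappa\cdot\frac1{\Prob(U)}\cdot\frac1{\Prob(U\mid Z)}\cdot
\frac{\nu_U(Z_A)}{\Prob(Z_A\mid U)}\cdot
\frac{\nu_U(Z_{A^c})}{\Prob(Z_{A^c}\mid U)} .
\]
The four random factors have means at most $k$, $k$, $1$ and $1$. Apply Markov's
inequality to each with failure probability $\eta/4$.

\paragraph{Part (c):} Let $r(A)$ be the dimension of the projection of the subspace
onto the coordinates in $A$. Then $\imath=g(A)\log q$, where
$g(A)=r(A)+r(A^c)-r([d])$ is nonnegative and submodular, with increments in
$[-1,1]$. For such functions, Vondr\'ak~\cite{Von10} shows that
$\Prob(g\ge\E g+y)\le\exp\{-y^2/(4\E g+5y/3)\}$ for all $y>0$. Take
$y=C(\E g+\ell)$ and use part (a). \qed

\section{Proof of Lemma~\ref{LemTilt}}\label{AppTilt}

Put $w=c-c'$, so that $\sum_aw_a=0$. With products and exponentials taken entrywise,
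\begin{equation}\label{EqnTilt}
V=\frac{we^x-\ip{w}{e^x}\,\beta(c',x)}{\ip{c}{e^x}} .
\end{equation}
Let $y_a$ be $\sqrt h\gamma_a$ clipped to $[-1/20,1/20]$, and let $\bar g_a$ be
$g_a$ clipped to $[-\sqrt{2\ell},\sqrt{2\ell}]$. If $c_0$ is small enough, then
$h\le1/20$, and no clipping occurs except with probability $4q\eta$.

The vector $w'=we^{hz}$ satisfies $|w'|\le e^h|w|$ and
$|\sum_aw'_a|\le2h|w|$. Thus $\sum_aw'_ae^{y_a}$ has mean at most $3h|w|$ in
absolute value, and is $2\sqrt h\,|w|$-Lipschitz in $\gamma$. By Gaussian
concentration, its absolute value is at most $|w|/2$ except with probability
$2\eta$. The variables $e^{y_a}\bar g_a$ are i.i.d.\ and bounded by $C\sqrt\ell$.
Hoeffding's inequality therefore gives
$|\sum_aw'_ae^{y_a}\bar g_a|\le C\ell|w|$ except with probability $2\eta$.

Outside these events, we have
\[
\max_a|x_a|\le\tfrac1{10},\quad |\ip{w}{e^x}|\le\tfrac12|w|,\quad
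|\ip{we^x}{g}|\le C\ell|w|,\quad \max_a|g_a|\le\sqrt{2\ell}.
\]
As $\beta(c',x)$ is a probability vector, equation~\eqref{EqnTilt} now yields
\[
\tfrac13|w|\le e^{-0.1}\big(e^{-0.1}-\tfrac12\big)|w|\le|V|
\le e^{0.1}\big(e^{0.1}+\tfrac12\big)|w|\le2|w|,
\]
together with $|\ip Vg|\le C\ell|w|$. \qed

\end{document}
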